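# Superpolynomial Complexity of Unregularized Quantum Sample Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum sample tomography fits a model to the outcome distributions of an $n$-qubit state in some bases and uses it to predict the distributions in others. For two-outcome measurements, every state that fits $O(n)$ random measurements predicts well. We show that this principle fails for full distributions, in classical fidelity and in total variation distance, even for uniformly random Pauli bases. A state can fit $\exp(n^{\Omega(1)})$ training bases almost perfectly and still have fidelity almost zero on a new basis. For another distribution of efficiently implementable bases, the fit can be exact and the unknown state can be $|0\cdots0\rangle$. In contrast, a von Neumann entropy penalty reduces the number of bases to the optimal $\Theta(n/\varepsilon)$, for arbitrary states and distributions of bases.

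**Keywords:** quantum sample tomography; empirical risk minimization; Pauli measurements; classical fidelity; locally decodable codes

## 1. Introduction

Reconstructing a general $n$-qubit state takes exponentially many measurement settings. Learning methods [1] pursue a more modest goal, which is to predict the measurements that are likely to be performed. In quantum sample tomography, introduced by Smith, Gray and Kim [2], a model is trained on a few bases and must reproduce the whole outcome distribution in an unseen basis.

The main theoretical support for this approach is the quantum Occam's razor of Aaronson [3]: *any* state that approximately fits $O(n)$ random two-outcome measurements predicts most further ones. His extension to $k$ outcomes costs a factor polynomial in $k$, and he left a direct analysis open [3, Objection 9]. For a complete basis, $k=2^n$. Tang and Lai [4] asked how many bases are needed when each comes with its full outcome distribution, and gave a polynomial bound for sparse states under the squared Euclidean loss.

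That loss does not measure the quality of sampling. The uniform distributions on two complementary halves of $\{0,1\}^n$ have disjoint supports, yet their Euclidean distance is $2^{1-n/2}$. The experiments in [4] are scored by classical fidelity instead. For fidelity, or equivalently total variation, the online algorithm of Gong and Aaronson [5] shows that *some* learner needs only $O(n)$ bases at constant accuracy. This does not cover a model that is only known to be physical and to fit its data. Empirical risk minimization can fail in learnable convex problems [6,7], but those examples use specially designed losses.

In this paper, we show that there is no polynomial Occam's razor for quantum sample tomography. The failure occurs for uniformly random Pauli bases, persists up to $\exp(n^{\Omega(1)})$ training bases, and produces almost the largest possible error. Thus the dependence on $k$ in Aaronson's theorem cannot be made polylogarithmic, even when all outcome probabilities are supplied exactly. We also show that an entropy penalty repairs the failure at the optimal rate.

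The construction draws on earlier ideas. Raz [8] and Aaronson [9] encoded low-degree polynomials in quantum states and restricted them to lines by measurement. The closest technique is the signed-cycle protocol for conditional disclosure of secrets presented by May [10], where a parity along a line controls the spectrum of a quantum message. Here the parity must control a classical outcome distribution, and the line must be selected by independent random single-qubit measurements.

Section 2 states the problem and the results. Section 3 encodes exponentially many bits in the entropies of Pauli measurements. Section 4 proves the two lower bounds, Section 5 analyzes the entropy penalty, and Section 6 concludes.

## 2. Preliminary

For a state $\rho$ and a unitary $U$, let $p_\rho(U)=\mathrm{diag}(U\rho U^\dagger)$. A *Pauli setting* is a string $b\in\{X,Y,Z\}^n$. We write $p_\rho(b)$ for the distribution on $\{0,1\}^n$ obtained by measuring each qubit in the indicated basis. The uniform distribution is denoted by $u$. The Shannon entropy $H$ and the von Neumann entropy $S$ use natural logarithms.

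The classical fidelity and the associated loss are

$$F(p,p')=\sum_y\sqrt{p(y)p'(y)},\qquad \ell(p,p')=1-F(p,p')=\tfrac12\big\|\sqrt p-\sqrt{p'}\big\|_2^2 .$$

The loss is convex, $\sqrt\ell$ is a metric, and

$$\ell(p,p')\le \tfrac12\|p-p'\|_1\le\sqrt{2\ell(p,p')}. \tag{1}$$

The following is Problem 2 of [4], with predictions scored by fidelity.

**Problem 1.** *Let $\rho$ be an unknown $n$-qubit state and $\mathcal D$ a distribution over unitaries. We draw $U_1,\dots,U_m$ independently from $\mathcal D$ and receive $p_\rho(U_1),\dots,p_\rho(U_m)$. How large must $m$ be so that, with probability at least $1-\delta$, every state $\sigma$ minimizing $\sum_i\|p_\sigma(U_i)-p_\rho(U_i)\|_2^2$ satisfies*

$$\mathbb E_{U\sim\mathcal D}\,\ell(p_\sigma(U),p_\rho(U))\le\varepsilon\,?$$

The learning theorems in [3,4] also cover hypotheses with small nonzero training error. Our main result excludes a polynomial theorem of that form for random Pauli bases. The unknown state is $I/2^n$, so every true distribution equals $u$.

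**Theorem 1.** *Let $n$ be sufficiently large, $\eta=\exp(-n^{1/20})$ and $1\le m\le\exp(n^{1/20})$. Draw Pauli settings $b_1,\dots,b_m$ independently and uniformly. With probability at least $1-\eta$, there is an $n$-qubit state $\sigma$ such that:*

*(1) $\|p_\sigma(b_i)-u\|_1\le\eta$ for all $i=1,\dots,m$,*

*(2) $\mathbb E_b\,F(p_\sigma(b),u)\le\eta$, where $b$ is a uniformly random Pauli setting.*

**Remark 1.** Any state subject to white noise inherits this behavior. If $\rho=(1-t)\rho_0+tI/2^n$, then $(1-t)\rho_0+t\sigma$ fits each training distribution within $t\eta$ in $\ell_1$ norm. By (1), its mean total variation error on a new basis is at least $t(1-\eta)$.

With entangled bases the training error can be made zero, so the answer to Problem 1 is not polynomial.

**Theorem 2.** *Let $n$ be sufficiently large, $\eta=\exp(-n^{1/21})$ and $\rho=|0\rangle\langle0|^{\otimes n}$. There is a distribution $\mathcal D$ over unitaries with polynomial-size circuits that has the following property. If $1\le m\le\exp(n^{1/21})$ and $U_1,\dots,U_m$ are drawn independently from $\mathcal D$, then with probability at least $1-\eta$ there is a state $\sigma$ such that:*

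*(1) $p_\sigma(U_i)=p_\rho(U_i)$ for all $i=1,\dots,m$,*

*(2) $\mathbb E_{U\sim\mathcal D}\,F(p_\sigma(U),p_\rho(U))\le\eta$.*

Here $\rho$ has a single nonzero entry, and $\sigma$ globally minimizes both the quadratic loss and the cross-entropy. Hence the Euclidean bound stated in [4] cannot be carried over to fidelity, even under its sparsity assumption on $\rho$.

The remedy is to prefer hypotheses of high entropy.

**Theorem 3.** *Let $\rho$ and $\mathcal D$ be arbitrary. Let $(U_i,\tilde p_i)$, $i=1,\dots,m$, be i.i.d. pairs, where $U_i\sim\mathcal D$ and $\tilde p_i$ is a distribution with $\mathbb E\,\ell(\tilde p_i,p_\rho(U_i))\le\eta$. Let $\hat\sigma$ be the state minimizing*

$$\sum_{i=1}^m\ell(p_\sigma(U_i),\tilde p_i)-S(\sigma).$$

*Then, in expectation over the data and a new $U\sim\mathcal D$,*

$$\mathbb E\,\ell(p_{\hat\sigma}(U),p_\rho(U))\le\Big(\sqrt{\tfrac{2n}{m+1}}+3\sqrt\eta\Big)^2 .$$

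*Conversely, even with exact data, every learner has expected loss at least $\frac1{14}\min\{1,n/m\}$ for some state and some distribution over Pauli settings.*

As in [4], these results count bases. They do not count copies of the state or running time.

To prove Theorem 1, we first construct states whose outcome entropy is slightly larger on the training settings than on new ones. Tensor products magnify this gap. Random Pauli noise then makes the training distributions nearly uniform, while the others remain concentrated on small sets. Theorem 2 follows by cancelling the remaining training error through interference.

## 3. Measurement Entropy

We begin by showing that the entropy contribution of a sum of signs detects their product. We use the convention $0\ln0=0$.

**Lemma 1.** *Let $q$ be a positive multiple of 4, let $\xi$ be uniform in $\{\pm1\}^q$, and put $T=\sum_t\xi_t$. Then*

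$$\Theta_q:=\mathbb E\Big[T^2\ln(T^2)\prod_t\xi_t\Big]=4\int_0^\infty\frac{\sin^qx}{x^3}\,dx\ge\frac1{3\sqrt q}.$$

**Proof.** For every real $z$,

$$z^2\ln(z^2)=4\int_0^\infty\frac{\cos(xz)-1-z^2(\cos x-1)}{x^3}\,dx. \tag{2}$$

Indeed, for $z>0$ the integral over $[\epsilon,\infty)$ equals $z^2\int_\epsilon^{\epsilon z}(1-\cos x)x^{-3}dx$, which tends to $\frac12z^2\ln z$. Both sides of (2) are even and vanish at zero.

Substitute $z=T$, multiply by $\prod_t\xi_t$ and take expectations. The terms $1$ and $T^2$ contribute nothing because $q>2$. Also, $\mathbb E[e^{\mathrm ixT}\prod_t\xi_t]=(\mathrm i\sin x)^q=\sin^qx$. This proves the identity. The integrand is nonnegative, and on $|x-\pi/2|\le q^{-1/2}$ we have $\sin^qx\ge1/2$ and $x^3\le9$. The bound follows. □

From now on, $q=2^a$ is sufficiently large and $w=q/2$. Let $\mathcal P$ be the space of univariate polynomials over $\mathbb F_q$ of degree at most $w$, and let $\lambda(P)$ be the coefficient of $x^w$ in $P$. Let $\mathcal J$ be the family of $w$-element subsets of $\mathbb F_q$, so that

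$$M:=|\mathcal J|=\binom qw\ge\frac{2^q}{\sqrt{2q}}.$$

For $J\in\mathcal J$ and $P\in\mathcal P$, define

$$V_J(x)=\prod_{j\in J}(x-j),\qquad G_J(P)=\lambda(P)^{w-1}\prod_{j\notin J}\frac{P(j)}{V_J(j)}.$$

Fix an additive character $\chi:\mathbb F_q\to\{\pm1\}$ with $\chi(1)=-1$. A *mask* is a function $h:\mathbb F_q\to\{\pm1\}$ whose values have product 1. We encode $f\in\{\pm1\}^{\mathcal J}$ by the Reed–Muller type function

$$g_{f,h}(P)=h(\lambda(P))\prod_{J:\,f_J=-1}\chi(G_J(P)).$$

**Lemma 2.** *Fix $f$, $P\in\mathcal P$ and $J\in\mathcal J$. For a uniformly random mask $h$, the vector $(g_{f,h}(P+tV_J))_{t\in\mathbb F_q}$ is uniform among the sign vectors with product $f_J$.*

**Proof.** We have $\lambda(P+tV_J)=\lambda(P)+t$. As a polynomial in $t$, the function $G_{J'}(P+tV_J)$ is therefore monic of degree $q-1$ if $J'=J$. Otherwise its degree is at most $w-1+|\mathbb F_q\setminus(J\cup J')|\le q-2$.

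The sum $\sum_{t\in\mathbb F_q}t^d$ is 0 for $0\le d\le q-2$ and is 1 for $d=q-1$. Hence $\prod_t\chi(G_{J'}(P+tV_J))$ equals $-1$ exactly when $J'=J$, and the vector has product $f_J$. Finally, $(h(\lambda(P)+t))_t$ is uniform among the sign vectors with product 1. □

Next we arrange for a random Pauli setting to select a direction $V_J$. We use random coset codes, as in the wiretap construction of Ozarow and Wyner [11].

Place $\nu=3q^4$ qubits in $q$ rows of length $3q^3$, indexed by $j\in\mathbb F_q$. Write $c^{(j)}$ for row $j$ of $c\in\mathbb F_2^\nu$. Choose independent, uniformly random $\mathbb F_2$-linear maps

$$A_j:\mathbb F_2^{3q^3}\to\mathbb F_2^{2q^3},\qquad B_j:\mathbb F_2^{3q^3}\to\mathbb F_q .$$

Let $C$ consist of those $c$ for which there is a $P\in\mathcal P$ with

$$A_jc^{(j)}=0\quad\text{and}\quad B_jc^{(j)}=P(j)\qquad\text{for all }j.$$

This polynomial is unique, and we denote it by $\pi(c)$. The code $C$ and the map $\pi$ are $\mathbb F_2$-linear.

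Independently, choose a symmetric $\nu\times\nu$ matrix $R$. Its entries on and above the diagonal are independent, uniform in $\mathbb Z_4$ on the diagonal and uniform in $\{0,1\}$ above it. The function $Q_R(c)=c^TRc \bmod 4$ on binary vectors satisfies

$$Q_R(c\oplus c')=Q_R(c)+Q_R(c')+2c^TRc'\pmod 4. \tag{3}$$

Our states are

$$|\psi_f\rangle=\frac1{\sqrt{|C|}}\sum_{c\in C}\mathrm i^{Q_R(c)}\,g_{f,h}(\pi(c))\,|c\rangle. \tag{4}$$

For a Pauli setting $b$ on $\nu$ qubits, put $H_b(f)=H(p_{\psi_f}(b))$. Note that $0\le H_b(f)\le\nu$.

Given $b$, let $W$ be the set of positions measured in $X$ or $Y$, and let $v_j$ be the number of these in row $j$. Define

$$J(b)=\{j:v_j<2q^3\},\qquad C_b=\{c\in C:\operatorname{supp}c\subseteq W\},\qquad K=C_b\cap\ker\pi.$$

Let $R'$ be obtained from $R$ by subtracting 1 from the diagonal entries at the $Y$ positions. Define

$$\beta(c,c')=c^TR'c'\bmod2,\qquad K'=\{c\in C_b:\beta(c,e)=0\text{ for all }e\in K\}.$$

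**Definition 1.** *The setting $b$ is good for $(A,B,R)$ if:*

*(G1) $J(b)\in\mathcal J$ and $\pi(C_b)=\mathbb F_qV_{J(b)}$,*

*(G2) $\beta$ is nondegenerate on $K$,*

*(G3) $\beta(c,c)=0$ for all $c\in K'$.*

**Lemma 3.** *Over $A,B,R$ and a uniformly random $b$, the setting is good with probability at least $1/(18q^{3/2})$.*

**Proof.** Restrict $A_j$ and $B_j$ to the vectors in row $j$ that are supported on $W$. Call the row *closed* if $v_j<2q^3$ and the restriction of $A_j$ is injective. Call it *open* if $v_j\ge2q^3$ and the restriction of $(A_j,B_j)$ maps onto $\mathbb F_2^{2q^3}\times\mathbb F_q$.

A random binary matrix whose dimensions differ by at least $2a$ has full rank with probability at least $1-q^{-2}$. So with at least this probability, the row is closed when $v_j\le2q^3-2a$ and open when $v_j\ge2q^3+3a$. Since $v_j\sim\mathrm{Bin}(3q^3,2/3)$, the Berry–Esseen theorem gives each of these two ranges probability $\frac12-O(aq^{-3/2})$. For large $q$, each type of row therefore has probability at least $\frac12(1-1/q)$.

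The rows are independent, so there are $w$ closed rows and $w$ open rows with probability at least

$$\binom qw2^{-q}(1-1/q)^q\ge\frac1{6\sqrt q}.$$

In this event, $J=J(b)$ is the set of closed rows. Every $c\in C_b$ vanishes on them, so $\pi(c)$ vanishes on $J$ and is a scalar multiple of $V_J$. Every multiple occurs because the other rows are open. Thus (G1) holds.

Now fix $b,A,B$ satisfying (G1). The restriction of $\beta$ to $C_b$ is a uniformly random symmetric bilinear form. Write its matrix in blocks $\beta_{11},\beta_{12},\beta_{21},\beta_{22}$, using a basis of $K$ followed by $a$ further vectors. A random symmetric binary $d\times d$ matrix is invertible with probability $\prod_{r=1}^{\lceil d/2\rceil}(1-2^{1-2r})\ge1/3$ [12]. Hence (G2) holds with probability at least $1/3$.

Given (G2), the form on $K'$ has matrix $\beta_{22}-\beta_{21}\beta_{11}^{-1}\beta_{12}$, which is a uniformly random symmetric $a\times a$ matrix. Its diagonal vanishes with probability $1/q$. This gives (G3), because $c\mapsto\beta(c,c)$ is additive. □

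**Lemma 4.** *If $b$ is good for $(A,B,R)$, then for independent uniform $f$ and $h$,*

$$\mathbb E_{f,h}\big[f_{J(b)}H_b(f)\big]=-\Theta_q/q.$$

**Proof.** Write $J=J(b)$ and $Q=Q_{R'}$. The amplitude of an outcome $y$ is

$$\frac1{\sqrt{2^{|W|}|C|}}\sum_{\substack{c\in C\\ c=y\text{ outside }W}}\mathrm i^{Q(c)}(-1)^{\sum_{s\in W}y_sc_s}\,g_{f,h}(\pi(c)). \tag{5}$$

Let $\mathcal Y$ be the set of $y$ for which the sum is nonempty. It does not depend on $f$ or $h$, and $|\mathcal Y|=2^{|W|}|C|/|C_b|$.

By (G1) and (G2), $C_b=K\oplus K'$ and $\pi$ maps $K'$ bijectively onto $\mathbb F_qV_J$. Let $\kappa_t\in K'$ be the preimage of $tV_J$, which depends additively on $t$. Fix $y\in\mathcal Y$ and a word $c_0$ occurring in (5). The sum runs over $c=c_0+e+\kappa_t$ with $e\in K$ and $t\in\mathbb F_q$.

Put $L(c)=\beta(c_0,c)+\sum_{s\in W}y_sc_s$. By (3) and $\beta(e,\kappa_t)=0$, the sum factors, up to a phase, as

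$$\Big(\sum_{e\in K}\mathrm i^{Q(e)}(-1)^{L(e)}\Big)T_y,\qquad T_y=\sum_{t}\varphi(t)\,g_{f,h}(\pi(c_0)+tV_J),$$

where $\varphi(t)=\mathrm i^{Q(\kappa_t)}(-1)^{L(\kappa_t)}$. By (3) and (G2), the first factor has squared modulus

$$\sum_{d\in K}\mathrm i^{Q(d)}(-1)^{L(d)}\sum_{e\in K}(-1)^{\beta(e,d)}=|K|.$$

By (G3), $Q(\kappa_t)$ is even, so $\varphi(t)=\pm1$. We claim that $\prod_t\varphi(t)=1$. Take an additive subgroup $E\subset\mathbb F_q$ of index 2 and an element $t_0\notin E$. Equation (3) gives

$$\prod_{t\in E}\varphi(t)\varphi(t+t_0)=\varphi(t_0)^{|E|}(-1)^{\beta(\sum_{t\in E}\kappa_t,\ \kappa_{t_0})}=1,$$

since $|E|\ge4$ is even and the elements of $E$ sum to zero.

As $|C_b|=q|K|$, the outcome $y\in\mathcal Y$ has probability $T_y^2/(q|\mathcal Y|)$. Consequently,

$$H_b(f)=\ln(q|\mathcal Y|)-\frac1{q|\mathcal Y|}\sum_{y\in\mathcal Y}T_y^2\ln(T_y^2).$$

By Lemma 2 and the claim, for each $y$ the summands of $T_y$ form a uniformly random sign vector whose product is $f_J$. Multiplying by $f_J$ and applying Lemma 1 completes the proof. □

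Define $\gamma(b)=\mathbb E_f[f_{J(b)}H_b(f)]$ if $J(b)\in\mathcal J$, and $\gamma(b)=0$ otherwise. By Lemmas 1, 3 and 4, the average of $|\gamma(b)|$ over $A,B,R,h,b$ is at least $1/(54q^3)$. We now fix $A,B,R,h$ so that

$$\mathbb E_b|\gamma(b)|\ge\Gamma:=\frac1{54q^3}. \tag{6}$$

Thus the measurement entropies of a state on $3q^4$ qubits have inverse-polynomial average correlation with about $2^q$ freely chosen bits.

## 4. Superpolynomial Complexity

We first prove a weak form of Theorem 1, in which training and test settings differ only by a small amount of entropy.

**Theorem 4.** *Let $1\le m\le\Gamma\sqrt M/(4\nu)$, and let $b_0,b_1,\dots,b_m$ be independent uniform Pauli settings on $\nu$ qubits. There is a random $f^*$, depending only on $b_1,\dots,b_m$ and auxiliary randomness, such that the numbers $\mu_i=\mathbb E H_{b_i}(f^*)$ satisfy*

$$\mu_i\ge\mu_0+\Gamma/2,\qquad i=1,\dots,m.$$

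**Proof.** If $J(b)\in\mathcal J$, let $O_b$ be the map that overwrites the coordinate $f_{J(b)}$ with $\operatorname{sgn}\gamma(b)$, where $\operatorname{sgn}0=1$. Otherwise let $O_b$ be the identity. Take $f^0$ uniform and set $f^*=O_{b_m}\cdots O_{b_1}f^0$. Put $\mu=\mathbb E_{b,f^0}H_b(f^0)$.

For fixed $b$ with $J(b)\in\mathcal J$, the law of $O_bf^0$ has density $1+f_{J(b)}\operatorname{sgn}\gamma(b)$ with respect to the uniform law. Hence (6) gives

$$\mathbb E_{b,f^0}H_b(O_bf^0)=\mu+\mathbb E_b|\gamma(b)|\ge\mu+\Gamma. \tag{7}$$

After averaging over $b$, the density becomes $1+\sum_J\alpha_Jf_J$. Here $|\alpha_J|\le\Pr[J(b)=J]\le1/M$, by the symmetry of the rows. By the Cauchy–Schwarz inequality, its total variation distance from the uniform law is at most $\frac12(\sum_J\alpha_J^2)^{1/2}\le1/(2\sqrt M)$.

Markov kernels contract total variation distance. So after at most $m$ independent overwrites, the law is within $m/(2\sqrt M)$ of uniform. Since $f^*$ is independent of $b_0$,

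$$\mu_0\le\mu+\frac{\nu m}{2\sqrt M}.$$

For $i\ge1$, let $f^{(i)}$ be obtained by omitting the overwrite $O_{b_i}$. It is independent of $b_i$, and its law is within $m/(2\sqrt M)$ of uniform. Overwrites of distinct coordinates commute, so $f^*=O_{b_i}f^{(i)}$ except with probability at most $m/M$. By (7),

$$\mu_i\ge\mu+\Gamma-\frac{\nu m}{2\sqrt M}-\frac{\nu m}M .$$

Therefore $\mu_i-\mu_0\ge\Gamma-2\nu m/\sqrt M\ge\Gamma/2$. □

Goldreich, Sahai and Vadhan [13] convert an entropy gap into a gap in distance from uniform by repetition and hashing. We cannot hash the outcomes, because the measurements are prescribed. Instead we put random shifts into the state and use a soft covering argument in the manner of Wyner [14].

We need Bernstein's inequality in the following form [15, Section 2.8]. There is an absolute constant $c>0$ such that independent variables $X_1,\dots,X_k$ with $\mathbb Ee^{|X_r|/\nu}\le2$ satisfy

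$$\Pr\Big[\Big|\sum_r(X_r-\mathbb EX_r)\Big|\ge kt\Big]\le2e^{-ckt^2/\nu^2},\qquad0\le t\le\nu. \tag{8}$$

**Proof of Theorem 1.** Let $q$ be the largest power of 2 with $q\le n^{1/19}$, and put $k=\lfloor n/\nu\rfloor$ and $n'=k\nu$. For large $n$ we have $m\le\Gamma\sqrt M/(4\nu)$. We construct $\sigma$ on the first $n'$ qubits. The others are taken maximally mixed, which changes neither quantity in the theorem.

Divide the $n'$ qubits into $k$ blocks. Apply Theorem 4 independently in each block, using the restrictions of $b_1,\dots,b_m$ to that block. Let $\tau$ be the tensor product of the resulting states $\psi_{f^*}$, and let $b_0$ be a new uniform setting.

For $0\le i\le m$, write $p_i=p_\tau(b_i)$, draw $y\sim p_i$, and put $\Lambda_i=-\ln p_i(y)$. Over all the randomness, $\Lambda_i$ is a sum of $k$ independent nonnegative variables of mean $\mu_i$. They satisfy the hypothesis of (8), because $\sum_yp(y)^{1-1/\nu}\le2$ for every distribution $p$ on $2^\nu$ points. Set

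$$\Delta=k\Gamma/8,\qquad\theta=k\mu_0+2\Delta,\qquad\zeta=2\exp\Big(-\frac{ck\Gamma^2}{64\nu^2}\Big).$$

Since $k\mu_i\ge\theta+2\Delta$ for $i\ge1$, inequality (8) yields

$$\Pr[\Lambda_0>\theta-\Delta]\le\zeta,\qquad\Pr[\Lambda_i<\theta+\Delta]\le\zeta\quad(i\ge1). \tag{9}$$

Let $N=\lceil2^{n'}e^{-\theta}\rceil$. As $\theta\le k\mu_1\le n'\ln2$, we have $N\le2^{n'+1}e^{-\theta}$. Choose $E_1,\dots,E_N$ independently and uniformly from $\{I,X,Y,Z\}^{\otimes n'}$, and define

$$\sigma=\frac1N\sum_{l=1}^NE_l\tau E_l .$$

In any fixed Pauli setting, conjugation by $E_l$ adds a uniformly random binary string to the outcome. Thus, given $\tau$ and the settings, $p_\sigma(b_i)$ is the average of $N$ independent uniform translates of $p_i$.

*Training settings.* For $i\ge1$, write $p_i=p'+p''$, where $p'$ retains the entries that are at most $e^{-\theta-\Delta}$. Let $\zeta_i$ be the mass of $p''$, so that $\mathbb E\zeta_i\le\zeta$ by (9). The average of the translates of $p'$ has mean $(1-\zeta_i)u$. Its expected squared Euclidean distance from that mean is at most

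$$\|p'\|_2^2/N\le e^{-\theta-\Delta}/N\le2^{-n'}e^{-\Delta}.$$

Its expected $\ell_1$ distance from the mean is therefore at most $e^{-\Delta/2}$. The average of the translates of $p''$ is within $2\zeta_i$ of $\zeta_iu$ in $\ell_1$ norm. Hence

$$\mathbb E\|p_\sigma(b_i)-u\|_1\le e^{-\Delta/2}+2\zeta. \tag{10}$$

*The new setting.* The set $\{y:p_0(y)\ge e^{-\theta+\Delta}\}$ has at most $e^{\theta-\Delta}$ elements. Its $p_0$-mass is $1-\zeta_0$, where $\mathbb E\zeta_0\le\zeta$ by (9). The union of its $N$ translates has $u$-mass at most $2e^{-\Delta}$ and $p_\sigma(b_0)$-mass at least $1-\zeta_0$. Applying the Cauchy–Schwarz inequality on this union and on its complement gives

$$\mathbb EF(p_\sigma(b_0),u)\le\sqrt2\,e^{-\Delta/2}+\sqrt\zeta. \tag{11}$$

Finally, $k\Gamma^2/\nu^2=\Omega(n/q^{18})=\Omega(n^{1/19})$, and $\Delta$ is larger still. The right sides of (10) and (11) are thus at most $\exp(-c'n^{1/19})$ for a constant $c'>0$. The state $\sigma$ is independent of $b_0$. By Markov's inequality and a union bound, it violates one of the $m+1$ required bounds with probability at most

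$$(m+1)\,\eta^{-1}\exp(-c'n^{1/19})\le\eta.\qquad\square$$

To remove the training error, we must correct each training basis without disturbing the others. We do this by giving each basis an auxiliary subspace that all the other bases discard.

**Proof of Theorem 2.** Put $r=\lfloor(n-1)/7\rfloor$, $\eta_1=\exp(-r^{1/20})$ and $s=\sqrt{\eta_1}$. We use a control qubit and registers $\mathsf A,\mathsf B,\mathsf A',\mathsf E$ of $r,2r,r,3r$ qubits. Any remaining qubits are in the state $|0\rangle$ under both $\rho$ and $\sigma$, and receive Hadamard gates.

*The bases.* Encode each $b\in\{X,Y,Z\}^r$ as a basis vector $|b\rangle$ of $\mathsf B$, using the pairs $01,10,11$. Let $|\varnothing\rangle$ be the all-zero vector, and put

$$|e_b\rangle=\sqrt{1-s}\,|\varnothing\rangle+\sqrt s\,|b\rangle.$$

The unitary $\tilde U_b$ first swaps $\mathsf A$ and $\mathsf A'$, controlled on $\mathsf B$ being orthogonal to $|e_b\rangle$. It then changes basis so that $\mathsf A$ is measured in the setting $b$, and each qubit of $\mathsf{BA}'$ is measured together with one qubit of $\mathsf E$ in the Bell basis. With $\mathsf H$ the Hadamard gate, define

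$$U_b=|+\rangle\langle0|\otimes\mathsf H^{\otimes7r}+|-\rangle\langle1|\otimes\tilde U_b .$$

These unitaries have polynomial-size circuits of one- and two-qubit gates, and $p_\rho(U_b)=u$ for every $b$. Let $\mathcal D$ be the law of $U_b$ for uniform $b$.

Consider a hypothesis in which the control qubit is $|1\rangle$, the pair $\mathsf{AB}$ is in a state $\omega$, and $\mathsf A'\mathsf E$ is maximally mixed and independent of the rest. A Bell measurement against an independent maximally mixed qubit gives a uniform outcome, independent of all other systems. Hence the outcome distribution is a product of uniform distributions and the following distribution on $\mathsf A$:

$$p^b(y)=\langle y_b,e_b|\omega|y_b,e_b\rangle+2^{-r}\big(1-\operatorname{tr}\langle e_b|\omega|e_b\rangle\big). \tag{12}$$

Here $|y_b\rangle$ is the basis vector of the setting $b$ with outcome $y$.

*The hypothesis.* Let $\mathcal B$ be the set of sampled settings. With probability at least $1-\eta_1\ge1-\eta$, Theorem 1 supplies an $r$-qubit state $\sigma_1$ for these settings. Let $|\Psi\rangle$ be a purification of $\sigma_1$. For $b\in\mathcal B$, write

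$$|\Psi\rangle=\sum_y\sqrt{p_{\sigma_1}(b)(y)}\,|y_b\rangle|\phi_{b,y}\rangle,\qquad|\Psi_b\rangle=2^{-r/2}\sum_y|y_b\rangle|\phi_{b,y}\rangle,$$

with unit vectors $|\phi_{b,y}\rangle$. By (1), $\|\Psi_b-\Psi\|^2=2\ell(p_{\sigma_1}(b),u)\le\eta_1$. Define

$$|\Omega\rangle=|\Psi\rangle|\varnothing\rangle+\sqrt{\frac{1-s}s}\sum_{b\in\mathcal B}\big(|\Psi_b\rangle-|\Psi\rangle\big)|b\rangle.$$

Then $1\le\|\Omega\|^2\le1+ms$. Let $\omega$ be the reduced state of $\Omega/\|\Omega\|$ on $\mathsf{AB}$. The number $\alpha=(1-s)/\|\Omega\|^2$ satisfies $1-\alpha\le(m+1)s$.

The vector $\langle e_b|\Omega\rangle$ equals $\sqrt{1-s}\,|\Psi_b\rangle$ for $b\in\mathcal B$, and $\sqrt{1-s}\,|\Psi\rangle$ otherwise. So (12) gives

$$p^b=u\quad(b\in\mathcal B),\qquad p^b=\alpha\,p_{\sigma_1}(b)+(1-\alpha)u\quad(b\notin\mathcal B).$$

The first identity is assertion (1). The second gives $F(p^b,u)\le F(p_{\sigma_1}(b),u)+\sqrt{1-\alpha}$ for $b\notin\mathcal B$. The mean fidelity is therefore at most

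$$m3^{-r}+\eta_1+\sqrt{m+1}\,\eta_1^{1/4},$$

which is at most $\exp(-n^{1/21})$ for large $n$. □

## 5. Entropy Regularization

Entropy maximization is an established way to choose among states that fit incomplete data [16]. We analyze it by algorithmic stability, following the general method of [6,17]. The rate $1/m$ comes from the fact that $\sqrt\ell$ is a metric.

**Lemma 5.** *Let $L$ be a continuous convex function on states, and let $\sigma^*$ minimize $\Phi=L-S$. For every state $\sigma$ and unitary $U$,*

$$\Phi(\sigma)-\Phi(\sigma^*)\ge2\ell(p_\sigma(U),p_{\sigma^*}(U)).$$

**Proof.** For $0<t<1$, put $\sigma_t=(1-t)\sigma^*+t\sigma$. With $D$ the relative entropy,

$$S(\sigma_t)-(1-t)S(\sigma^*)-tS(\sigma)=(1-t)D(\sigma^*\|\sigma_t)+tD(\sigma\|\sigma_t).$$

Convexity of $L$ and $\Phi(\sigma^*)\le\Phi(\sigma_t)$ now imply $\Phi(\sigma)-\Phi(\sigma^*)\ge D(\sigma\|\sigma_t)$. Relative entropy does not increase under measurement, and classically $D\ge-2\ln F\ge2\ell$. Letting $t\to0$ proves the claim. □

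**Proof of Theorem 3.** Draw $m+1$ pairs and put $L_i(\sigma)=\ell(p_\sigma(U_i),\tilde p_i)$. Let $\sigma^*$ minimize $\sum_{i=1}^{m+1}L_i-S$, and let $\sigma_i$ minimize the same expression with $L_i$ omitted. The minimizers are unique by strict concavity of $S$, and $\hat\sigma=\sigma_{m+1}$.

Write $x=\sqrt{L_i(\sigma_i)}$ and $y=\sqrt{L_i(\sigma^*)}$. Applying Lemma 5 to both objectives and adding, we obtain

$$x^2-y^2\ge4\ell(p_{\sigma_i}(U_i),p_{\sigma^*}(U_i))\ge4(x-y)^2.$$

Hence $x\le\frac53y$. Comparing $\sigma^*$ with $\rho$ gives $\sum_iL_i(\sigma^*)\le\sum_iL_i(\rho)+n\ln2$. By exchangeability,

$$\mathbb EL_{m+1}(\hat\sigma)=\frac1{m+1}\sum_i\mathbb EL_i(\sigma_i)\le\frac{25}9\Big(\eta+\frac{n\ln2}{m+1}\Big).$$

Since $\frac{25}9\ln2<2$, the triangle inequality for $\sqrt\ell$ and Minkowski's inequality give

$$\sqrt{\mathbb E\,\ell(p_{\hat\sigma}(U),p_\rho(U))}\le\sqrt\eta+\tfrac53\sqrt\eta+\sqrt{\tfrac{2n}{m+1}}.$$

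This proves the upper bound.

For the lower bound, let each qubit of $\rho$ be $|+\rangle$ or $|-\rangle$, independently and uniformly. Put $r=\min\{n,m\}$. For each $j\le r$, give probability $1/(2m)$ to the setting with $X$ on qubit $j$ and $Z$ elsewhere. Give the remaining probability to the all-$Z$ setting.

Only setting $j$ carries information about qubit $j$, and it is absent from the training set with probability at least $1/2$. In that event, its true distribution is equally likely to be uniform on either of two complementary halves of the cube. A prediction that puts mass $t$ on the first half has average fidelity at most $\frac12(\sqrt t+\sqrt{1-t})\le1/\sqrt2$. The expected loss, averaged over $\rho$, is therefore at least

$$\frac r{2m}\cdot\frac12\Big(1-\frac1{\sqrt2}\Big)\ge\frac r{14m}.$$

Some choice of $\rho$ attains this bound. □

## 6. Conclusion

A physical model that fits polynomially many full outcome distributions need not predict a new one. This holds for uniformly random Pauli bases with negligible training error, and for efficiently implementable entangled bases with no training error. Any general guarantee in fidelity must therefore use a further property of the model or of its training. An entropy penalty is enough: it reaches expected infidelity $\varepsilon$ from $2n/\varepsilon$ exactly known distributions, which is optimal up to a constant factor.

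The lower bounds are asymptotic, and we have not optimized their exponents. It remains open whether Problem 1 requires $2^{\Omega(n)}$ bases, whether the fit in Theorem 1 can be made exact, and whether the same failure occurs for the Haar-random product bases used in the experiments of [4].
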